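# Two Lower Bounds for Exact Nearest-Neighbor Search in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical data structures that answer exact nearest-neighbor queries on $n$ points of $\mathbf R^d$ in polylogarithmic time need $n^{\Omega(d)}$ pre-processing. Kleinberg showed that an approximate nearest neighbor is determined by far less: polynomially many comparisons of one-dimensional projections in advance, and $\mathrm{poly}(d)\log n$ more per query. We show that the exact problem has no such solution. Our two lower bounds are unconditional, apply to algorithms on real inputs that branch on signs of polynomials, and allow unlimited storage.

- (i) Suppose the pre-processing branches only on in-sphere tests and on polynomials with at most $d$ points in each monomial. The query algorithm may use any polynomials. Then query time $n^{o(1)}$ requires $n^{\lfloor d/3\rfloor-o(1)}$ pre-processing in fixed dimension $d$. For $10\le d\le n^{o(1)}$ and fixed $\eta>0$, even query time $n^{1/2-\eta}$ requires $n^{\Omega(\sqrt d)}$ pre-processing.
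- (ii) Suppose the query algorithm branches only on polynomials with at most $K\le d-3$ data points in each monomial. The pre-processing is unrestricted. Then some query takes $(n-1)/K$ tests. With $K=d+2$, in contrast, $O(d^4\log n)$ tests suffice.

# 1 Introduction

In the *nearest-neighbor problem* we are given $n$ *sites* $p_0,\dots,p_{n-1}\in\mathbf R^d$. After pre-processing them, we must report for any query $q\in\mathbf R^d$ a site closest to $q$ in the Euclidean metric.

Following Dobkin and Lipton [7], Clarkson [6] obtained logarithmic query time in fixed dimension with pre-processing $O(n^{\lceil d/2\rceil(1+\varepsilon)})$. Meiser [18] made the query time polynomial in $d$, again with $d$ in the exponent of the pre-processing. The belief that some such cost is unavoidable is known as the curse of dimensionality.

Approximation changes the picture. Kleinberg [16] answered $\varepsilon$-approximate queries in time $\mathrm{poly}(d,\log n)$, and polynomial storage followed [13, 17]. His first algorithm needs remarkably little information about its input. For fixed $\varepsilon$ it uses $L=O(d\log^2d)$ directions, sorts the midpoints of pairs of sites along each, and locates the query in the sorted lists. Its table is large, but it is determined by $O(Ln^2\log n)$ linear comparisons, and a query makes $O(L\log n)$ more. We ask whether an exact algorithm could be as economical, perhaps with richer comparisons.

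Earlier lower bounds do not settle this question.

- The cell-probe bounds [4, 1] hold in great generality, but do not exclude polynomial storage with query time $\mathrm{poly}(d,\log n)$.
- Much stronger bounds follow from unproved hypotheses such as the Orthogonal Vectors Hypothesis [22, 5].
- Counting connected components [2] gives at most $\mathrm{poly}(d)\cdot n\log n$ for the pre-processing.
- Erickson [10] proved trade-offs for the closely related halfspace emptiness problem. They apply when a query must traverse a *partition graph*, a recursive decomposition of space. Their exponent is of order $\sqrt d$, even for polylogarithmic query time.

We prove two lower bounds, each of which restricts the tests in only one of the two phases.

- (i) If the pre-processing uses the standard geometric tests, it needs $n^{\Omega(d)}$ of them to support fast queries, however the queries are processed.
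- (ii) If the query algorithm uses tests that combine at most $d-3$ sites per monomial, it is essentially a linear scan, however the sites are pre-processed.

## Our Results

A *test* asks for the sign of a real polynomial in the coordinates of the input. Its *width* is the largest number of distinct sites occurring in one monomial. The query point is not counted. There is no restriction on the degree, the coefficients, or the total number of sites in the polynomial.

Comparing two projections, or two distances from the query, has width 1. Comparing two distances between sites has width 2. Every polynomial of degree $K$ has width at most $K$, and the orientation test on $d+1$ sites has width $d$. The *in-sphere test* on $d+2$ sites is the determinant with rows $(1,p_i,\|p_i\|^2)$. We call a test *standard* if it has width at most $d$ or is an in-sphere test.

**The First Lower Bound.** Suppose the pre-processing uses standard tests and every query uses fewer than $t$ tests of any kind, where $d\le t\le n/2$. We show that on some input the number of pre-processing tests is at least

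$$\left(\frac n{2k}\right)^k t^{-k(k+1)/2}\quad\text{whenever } 3k\le d,\qquad\text{and}\qquad\left(\frac n{4kt^2}\right)^k\quad\text{whenever } 10k^2\le d.$$

The first expression is $n^{\lfloor d/3\rfloor-o(1)}$ for fixed $d$, $k=\lfloor d/3\rfloor$ and $t=n^{o(1)}$. For sites in general position, Clarkson's structure can be built from orientation and in-sphere tests. Its exponent is therefore best possible for such tests, up to a factor tending to $3/2$ as $d$ grows.

The second expression covers much slower queries. If $d\to\infty$ and $d=n^{o(1)}$, it shows that polynomial pre-processing forces query time $n^{1/2-o(1)}$.

The pre-processing may compute and store any rational functions of the sites for free; only its branching is restricted. To our knowledge, these are the first unconditional superpolynomial bounds for the problem that leave both the stored data and the form of the query algorithm unrestricted in this way.

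**The Second Lower Bound.** Suppose the query tests have width at most $K\le d-3$. We show that some query needs $(n-1)/K$ tests, and that randomization saves at most a constant factor. For $K=1$ and $d\ge4$, this says that brute force is exactly optimal among all methods that compare projections and distances from the query.

**An Algorithm with Wider Tests.** The condition $K\le d-3$ is sharp up to an additive constant: $O(d^4\log n)$ tests of width $d+2$ suffice.

**What Is Not Proved.** We do not establish the curse of dimensionality for all algorithms. The first bound concerns algorithms that never err. It does not cover pre-processing that branches on wider polynomials, such as a difference of products of determinants. Both bounds use inputs of very high precision. This is unavoidable when only tests are counted, since a $B$-bit coordinate can be read with $B$ tests.

## Techniques and Basic Definitions

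Fix $n$ and $d$. A *data structure* consists of a finite ternary *pre-processing tree*, whose nodes are tests on the sites, together with a finite ternary *query tree* at each of its leaves. The nodes of a query tree are tests on the query and the sites, and its leaves name sites. The structure is *correct* if every input leads to the name of a nearest site.

Any algorithm that handles real numbers by $+,-,\times,\div$ and comparisons, in time bounded in terms of $n$ and $d$, unrolls into such trees. This is the algebraic version of the model of Borodin, Guibas, Lynch and Yao [3] for searching a list.

The first bound builds on the adversary method of Erickson and Seidel [11]. Erickson [9] used it to show that $\Omega(n^{\lceil d/2\rceil-1})$ orientation tests are needed to decide whether a convex hull is simplicial. Their adversary flattens one simplex that the algorithm has not examined. That is of no use against a query algorithm, which can examine the simplex with one test.

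Our adversary instead flattens a set of $t$ sites at once, leaving the query with $t$ independent inequalities to check. We construct $n^{\Omega(d)}$ such sets. They overlap heavily, yet each standard test protects at most one of them.

Both proofs handle arbitrary polynomials by the same two steps. We place the sites at widely separated distances from the origin, so that a test of width $K$ is decided by a part of it that involves only $K$ sites. We then apply a generic linear map, so that this part is sensitive only to linear dependence and orthogonality.

# 2 Some Algebraic Lemmas

Let $w_j$ be the square root of the $j$-th prime, so that $1,w_1,w_2,\dots$ are linearly independent over $\mathbf Q$. A *configuration* is a tuple $z=(z_1,\dots,z_{n-1})$ of vectors in $\mathbf R^d$. For $\tau>0$, its *scaling* is the set of sites

$$p_0=0,\qquad p_j=\tau^{w_j}z_j\quad(1\le j<n).$$

For these sites,

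$$\|q-p_j\|^2-\|q-p_0\|^2=\tau^{w_j}\left(-2\,q\cdot z_j+\tau^{w_j}\|z_j\|^2\right).\tag{1}$$

Given a test $g$, set $p_0=0$ and write $g=\sum_\mu g_\mu$, where $g_\mu$ is homogeneous of degree $\mu_j$ in $p_j$ for every $j$. We call the nonzero $g_\mu$ the *components* of $g$. The numbers $w\cdot\mu$ are distinct, and we list the components in increasing order of $w\cdot\mu$. If $g$ has width at most $K$, each component depends on at most $K$ sites.

**Lemma 2.1** *Let $Z$ be a compact set of configurations, and fix the query if $g$ involves one. Suppose some component of $g$ has a constant nonzero sign on $Z$, and all earlier components vanish on $Z$. Then for all sufficiently small $\tau$, the test $g$ has that sign on the scaling of every $z\in Z$.*

*Proof.* The value of $g$ on the scaling is $\sum_\mu\tau^{w\cdot\mu}g_\mu(z)$. Divide by the power of $\tau$ that belongs to the given component. That component is bounded away from zero on $Z$, and the later terms tend to zero uniformly. ■

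The next lemma is a form of Rabin's theorem [20, 19]. We include a short proof.

**Lemma 2.2** *Let $\delta^*\in\mathbf R^t$, and consider a finite tree of polynomial tests on $\delta\in\mathbf R^t$. Suppose that, near $\delta^*$, the tree gives a certain answer whenever $\delta_c>\delta^*_c$ for all $c$, and never gives it when $\delta_c<\delta_c^*$ for some $c$. Then its depth is at least $t$.*

*Proof.* For $s\in\{\pm1\}^t$, put $\delta_c=\delta_c^*+s_c\sigma^{w_c}$. For small $\sigma>0$, each nonzero test is dominated by a single monomial in $\delta-\delta^*$. Its sign is therefore $\pm\prod_{c\in A}s_c$ for a fixed set $A$.

If the path of $s=(1,\dots,1)$ has $\ell$ tests, the vectors $s$ that follow this path form a subgroup of $\{\pm1\}^t$ of index at most $2^\ell$. This subgroup must be trivial, so $\ell\ge t$. ■

A *circuit* is a minimal linearly dependent set of vectors. It satisfies one linear relation up to scale, and all coefficients of that relation are nonzero.

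**Lemma 2.3** *Let $u_1,\dots,u_d\in\mathbf R^d$ form a circuit, and let $h(z_1,\dots,z_d)$ be a nonzero polynomial that is homogeneous in each $z_j$. Then $h=\det^m\cdot\, h'$ for some $m\ge0$, where $h'(\Gamma u_1,\dots,\Gamma u_d)$ is a nonzero polynomial in the $d\times d$ matrix $\Gamma$.*

*Proof.* Take $m$ maximal. Then $h'$ is also homogeneous in each $z_j$. Suppose that $h'(\Gamma u_1,\dots,\Gamma u_d)=0$ for all $\Gamma$, and let $\sum\lambda_ju_j=0$ be the relation of the circuit.

Every tuple with $\sum\lambda_jz_j=0$ has the form $(\Gamma u_j)_j$, so $h'$ vanishes on it. By homogeneity, $h'(z_1,\dots,z_{d-1},\sum_{j<d}x_jz_j)=0$ whenever all $x_j\neq0$, and hence identically in $z$ and $x$. Thus $h'$ vanishes on a dense subset of the complex hypersurface $\det=0$. Since $\det$ is irreducible, it divides $h'$, contradicting the choice of $m$. ■

We also use Rado's theorem [21]: from finitely many finite sets of vectors one can choose linearly independent representatives, one from each set, provided that for every $s$ the union of any $s$ of the sets spans at least $s$ dimensions.

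# 3 The First Lower Bound

Fix $k\ge1$ and $d\le t\le n/2$. Put $r=d-k-1$ and $Y=\lfloor(n-1)/t\rfloor$, so that $Y\ge n/(2t)$. The sites other than $p_0$ will be arranged in $t$ columns.

**Column Systems.** A *column system* consists of vectors $a_c\in\mathbf Z^k$ and $b_c\in\mathbf R^r$, for $c=1,\dots,t$, with the following properties.

- (C1) Any $r$ of the $b_c$ are linearly independent.
- (C2) Any $r$ of the $a_c$ span $\mathbf R^k$.
- (C3) For every $T\in\mathbf R^k$ there is $B(T)\in\mathbf R^r$ with $B(T)\cdot b_c=(T\cdot a_c)^2$ for all $c$.

Its set of *targets* is

$$\mathcal T=\{T\in\mathbf Z^k:\ 0\le T\cdot a_c<Y\text{ for all }c\},$$

which is finite by (C2).

**Lemma 3.1** *If $3k\le d$, there is a column system with $|\mathcal T|\ge(n/2k)^k\,t^{-k(k+1)/2}$. If $10k^2\le d$, there is one with $|\mathcal T|\ge(n/(4kt^2))^k$.*

*Proof.* In the first case $r\ge2k-1$. Take $a_c=(1,c,\dots,c^{k-1})$ and $b_c=(1,c,\dots,c^{r-1})$. Properties (C1) and (C2) follow from the Vandermonde determinant. Property (C3) holds because the square of a polynomial of degree less than $k$ has degree less than $r$. Every integer vector $(T_0,\dots,T_{k-1})$ with $0\le T_i<Y/(kt^i)$ is a target. There are at least $\prod_{i<k}n/(2kt^{i+1})$ of these.

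In the second case $r\ge8k^2$. The construction of Erdős and Turán [8] gives integers $e_1,\dots,e_k$ in $[0,4k^2)$ whose sums $e_i+e_{i'}$, for $i\le i'$, are distinct. Choose a prime $\pi$ with $t<\pi\le2t$, and put

$$a_c=(c^{e_1}\bmod\pi,\ \dots,\ c^{e_k}\bmod\pi).$$

We claim that no nonzero quadratic form vanishes on $r$ of the $a_c$. If one did, then so would a form $\sum_{i\le i'}\gamma_{ii'}X_iX_{i'}$ with coprime integer coefficients. Then $\sum\gamma_{ii'}X^{e_i+e_{i'}}$ would be a nonzero polynomial over $\mathbf F_\pi$ with degree less than $r$ and with $r$ roots, which is impossible.

Applying the claim to squares of linear forms gives (C2). Let the first $\binom{k+1}2$ coordinates of $b_c$ be the quadratic monomials in $a_c$; this gives (C3). By the claim, these coordinates have full rank on any $r$ columns. A generic choice of the remaining coordinates therefore gives (C1). Finally, every integer vector with $0\le T_i<Y/(2kt)$ is a target. ■

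**A Lemma on Circuits.** Fix a column system. Identify $\{1,\dots,n-1\}$ with a set $J\subset\{1,\dots,t\}\times\mathbf Z$ that contains every pair $(c,y)$ with $0\le y<Y$. We say that $j=(c,y)$ lies in column $c$, and write $c=c(j)$.

For parameters $\varepsilon_j\in(0,1)$ and for $T\in\mathbf R^k$, define vectors in $\mathbf R^d=\mathbf R\times\mathbf R^k\times\mathbf R^r$ by

$$u_j=\big(y(y+\varepsilon_j),\ -(2y+\varepsilon_j)a_c,\ b_c\big),\qquad v_T=(1,\ T,\ B(T)).$$

Then

$$u_j\cdot v_T=(y-T\cdot a_c)(y-T\cdot a_c+\varepsilon_j).\tag{2}$$

If $T$ is a target, $y-T\cdot a_c$ is an integer. In that case (2) is zero for exactly one $j$ in each column, and positive for all other $j$.

Call $S\subset J$ *ordinary* if, in every linear relation among $\{u_j:j\in S\}$, the coefficients in each column sum to zero. Call $S$ *critical* if $|S|=d$, its vectors form a circuit, and some $T\in\mathbf R^k$ satisfies $y=T\cdot a_c$ for all $(c,y)\in S$. A critical set meets $d$ different columns, so this $T$ is unique by (C2). We denote it by $T(S)$.

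**Lemma 3.2** *The $\varepsilon_j$ can be chosen so that every $S\subset J$ with $|S|\le d$ is ordinary or critical.*

*Proof.* Choose the $\varepsilon_j$ to be algebraically independent over the field generated by the coordinates of the $b_c$. Let $N_j$ be the span of the two vectors obtained from $u_j$ by replacing $\varepsilon_j$ with $0$ and with $1$.

Let $C\subset S$ index a circuit. We first claim that

$$\dim\sum_{j\in C}N_j<|C|.\tag{3}$$

Each proper subset $C'$ of $C$ is independent and $u_j\in N_j$, so $\dim\sum_{j\in C'}N_j\ge|C'|$. If (3) failed, Rado's theorem would give values $\varepsilon_j\in\{0,1\}$ making the vectors of $C$ independent. Some maximal minor would then be a nonzero polynomial in the $\varepsilon_j$. So $C$ would be independent for our choice as well, a contradiction.

The relations on $S$ are spanned by the relations of its circuits. If a circuit meets at most $r$ columns, then (C1), applied to the last $r$ coordinates, shows that its coefficients sum to zero in each column. Hence $S$ is ordinary unless it contains a circuit $C$ meeting more than $r$ columns.

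Consider such a $C$. A vector $(\alpha,A,B)$ is orthogonal to $N_{(c,y)}$ exactly when

$$\alpha y=A\cdot a_c\qquad\text{and}\qquad\alpha y^2-2y\,A\cdot a_c+B\cdot b_c=0.$$

If these equations hold throughout $C$ with $\alpha=0$, then $A=0$ by (C2) and $B=0$ by (C1). So $\sum_{j\in C}N_j$ has codimension at most one.

By (3) and $|C|\le d$, the codimension is exactly one and $|C|=d$. Hence $C=S$. The orthogonal vector may be normalized to have $\alpha=1$, and then $y=A\cdot a_c$ throughout $S$. Thus $S$ is critical. ■

**Building the Sites.** Choose $\rho\in\mathbf R^t$ so that $\sum_{j\in S}\lambda_j\rho_{c(j)}\ne0$ for the relation $\lambda$ of every critical set $S$. This only requires avoiding finitely many hyperplanes.

Let $e=(1,0,0)\in\mathbf R\times\mathbf R^k\times\mathbf R^r$. For a target $T$, let

$$\omega_T=\sum_{c=1}^t\big((T\cdot a_c)^2,\ -2(T\cdot a_c)a_c,\ b_c\big).$$

For every $T'\in\mathbf R^k$ we have

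$$e\cdot v_{T'}=1,\qquad\omega_T\cdot v_{T'}=\sum_c\big((T-T')\cdot a_c\big)^2.\tag{4}$$

The last sum is zero if $T'=T$ and positive otherwise.

Given an invertible matrix $\Gamma$ and a number $\theta>0$, the *base configuration* is

$$z_j=\Gamma\,(u_j+\theta\rho_{c(j)}\,e).$$

For each target $T$, let $Z_T$ be the compact set of configurations

$$z_j=\Gamma\,(u_j+\theta\rho_{c(j)}\,\omega_T+\delta_{c(j)}\,e),\qquad\delta\in[-\theta^2,\theta^2]^t.$$

A test *protects* $T$ if its sign on the scaling of some member of $Z_T$ differs from its sign on the scaling of the base configuration.

**Lemma 3.3** *For any finite set of standard tests there is an invertible $\Gamma$ with the following property. If $\theta$ is sufficiently small, and then $\tau$ is sufficiently small, each of the tests protects at most one target. A test of width less than $d$ protects none.*

*Proof.* A component of a test of width at most $d$ is a polynomial $h$ in the vectors $z_S=(z_j)_{j\in S}$, for some $S$ with $|S|\le d$. For an in-sphere test, Laplace expansion along the first and last columns shows that each component is $\|z_i\|^2h$, where $h=\pm\det z_S$ and $|S|=d$.

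In either case call $h$ the *core* of the component. For small $\theta$ all the $z_i$ are nonzero, so a component has the sign of its core. There are finitely many cores, and by Lemma 3.2 they are of two kinds.

**Case 1:** $S$ is ordinary. In each of our configurations, the displacement added to $u_j$ depends only on the column of $j$. The displacements therefore satisfy every linear relation that holds among the $u_j$, $j\in S$. Consequently

$$z_j=\Gamma(I+E)u_j\qquad(j\in S)$$

for a matrix $E$ of norm $O(\theta)$.

Put $H(\Gamma)=h(\Gamma u_S)$. If $H$ is the zero polynomial, then $h$ vanishes on all our configurations, and we call $h$ *null*. Otherwise we require $H(\Gamma)\ne0$. For small $\theta$, the core then has the sign of $H(\Gamma)$ on all our configurations.

**Case 2:** $S$ is critical. Write $h=\det^m\cdot\,h'$ as in Lemma 2.3, and require $h'(\Gamma u_S)\ne0$. For small $\theta$, the factor $h'$ has the same nonzero sign on all our configurations.

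The matrix with columns $u_j$, $j\in S$, has rank $d-1$. Its right kernel is spanned by the relation $\lambda$, and its left kernel by $v=v_{T(S)}$. Its adjugate is therefore $\kappa\lambda v^{\mathsf T}$ for some $\kappa\ne0$. Expanding the determinant to first order gives

$$\det z_S=\det\Gamma\cdot\Big(\theta\,\kappa\,(\omega\cdot v)\sum_{j\in S}\lambda_j\rho_{c(j)}+O(\theta^2)\Big),$$

where $\omega=e$ for the base configuration and $\omega=\omega_T$ on $Z_T$. By (4), the factor $\omega\cdot v$ is positive except on $Z_{T(S)}$. So for small $\theta$, the core has the same nonzero sign on the base configuration and on every $Z_T$ with $T\ne T(S)$.

We have required finitely many nonzero polynomials not to vanish at $\Gamma$, so a suitable invertible $\Gamma$ exists.

Now consider a test. If all its cores are null, it vanishes on all the scalings and protects nothing. Otherwise apply Lemma 2.1 to its first component whose core is not null. In Case 1 the test protects nothing, and in Case 2 it can protect only $T(S)$. Case 2 does not arise for tests of width less than $d$. ■

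**Processing a Query.** An unprotected target yields a hard query.

**Lemma 3.4** *Let $T$ be a target and let $q=-\Gamma^{-\mathsf T}v_T$. If $\theta$ and then $\tau$ are sufficiently small, any query tree that answers $q$ correctly on the scalings of all members of $Z_T$ has depth at least $t$.*

*Proof.* By (4), on $Z_T$ we have $-q\cdot z_j=u_j\cdot v_T+\delta_{c(j)}$. If $u_j\cdot v_T>0$, this is positive for small $\theta$. By (1), $p_j$ is then farther from $q$ than $p_0$ is.

By (2), exactly one index $j$ remains in each column $c$. For that index, (1) has the sign of

$$\varphi_c(\delta_c)=2\delta_c+\tau^{w_j}\|z_j\|^2,$$

which is a function of $\delta_c$ alone. For small $\tau$ it is strictly increasing on $[-\theta^2,\theta^2]$ and has a zero $\delta_c^*$ in the interior.

Thus $p_0$ is the unique nearest site when $\delta_c>\delta_c^*$ for all $c$, and it is not a nearest site when $\delta_c<\delta^*_c$ for some $c$. Every test of the query tree is a polynomial in $\delta$, so Lemma 2.2 applies. ■

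**Theorem 3.5** *Let $d\le t\le n/2$. Consider a correct data structure whose pre-processing tests are standard and whose query trees have depth less than $t$. For each integer $k\ge1$, there is a set of sites on which the number of pre-processing tests is at least*

$$\left(\frac n{2k}\right)^kt^{-k(k+1)/2}\quad\text{if }3k\le d,\qquad\text{and at least}\qquad\left(\frac n{4kt^2}\right)^k\quad\text{if }10k^2\le d.$$

*This remains true if tests of width less than $d$ are not counted.*

*Proof.* Take the column system of Lemma 3.1 that gives the larger applicable bound. Apply Lemma 3.3 to all the tests in the pre-processing tree, taking $\theta$ and $\tau$ small enough for Lemma 3.4 as well. Run the pre-processing on the scaling of the base configuration.

Suppose some target $T$ is protected by no test on the resulting path. Then the scalings of all members of $Z_T$ follow the same path and receive the same query tree. By Lemma 3.4 that tree has depth at least $t$, a contradiction.

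So every target is protected. By Lemma 3.3, the path contains at least $|\mathcal T|$ tests of width at least $d$. ■

The same sites can be made to serve for any finite collection of data structures. The bound therefore also holds for the expected cost of a Las Vegas construction that chooses among finitely many correct structures of this kind.

# 4 The Second Lower Bound

We now allow the pre-processing to be any function that assigns to each set of sites one of finitely many query trees. We assume that all tests in these trees have width at most $K$, where $1\le K\le d-3$.

**Building the Sites.** Choose distinct unit vectors $\nu_1,\dots,\nu_{n-1}\in\mathbf R^2$. Put $\xi_0=0$ and $\xi_i=(1+\kappa)\nu_i$, with $\kappa>0$ so small that $1-\nu_j\cdot\xi_i$ is positive for all $j\neq i$. For $j=i$ it is negative. Choose $b_1,\dots,b_{n-1}\in\mathbf R^{d-3}$ so that any $d-3$ or fewer of them are independent.

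Write $\mathbf R^d=\mathbf R^{d-3}\times\mathbf R\times\mathbf R^2$. For an invertible matrix $\Gamma$ and a number $\sigma>0$, define one configuration and $n$ queries by

$$z_j=\Gamma\,(b_j,\ \sigma^{1+w_j},\ -\sigma^{w_j}\nu_j),\qquad q_i=-\Gamma^{-\mathsf T}(0,\ 1,\ \sigma\xi_i).$$

Then

$$-q_i\cdot z_j=\sigma^{1+w_j}(1-\nu_j\cdot\xi_i).\tag{5}$$

The sites are the scaling of $z$. By (1) and (5), for small $\tau$ the unique nearest site to $q_i$ is $p_i$, for each $i=0,\dots,n-1$.

**Lemma 4.1** *For any finite set of tests of width at most $K$, one can choose $\Gamma$, $\sigma$ and an arbitrarily small $\tau$ so that each test has the same sign at $q_i$ as at $q_0$ for all but at most $K$ values of $i$.*

*Proof.* Let $h(q,z_S)$ be a component of one of the tests, so that $|S|\le K$. Put $e=(0,1,0)$, and for $\varphi\in\mathbf R^S$ define

$$H(\Gamma,\varphi)=h\Big(-\Gamma^{-\mathsf T}e,\ \big(\Gamma(b_j,\varphi_j,0)\big)_{j\in S}\Big)=\sum_\gamma H_\gamma(\Gamma)\,\varphi^\gamma.$$

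The $H_\gamma$ are rational functions, defined for all invertible $\Gamma$. Choose $\Gamma$ so that, for all components at once, $H_\gamma(\Gamma)\ne0$ unless $H_\gamma$ is identically zero.

Fix $i$, and let $\varphi_j$ be the quantity (5). The vectors $b_j$, $j\in S$, are independent. So there is a linear map $M:\mathbf R^{d-3}\to\mathbf R^2$ with $Mb_j=-\sigma^{w_j}\nu_j$ for $j\in S$, and with $M\to0$ as $\sigma\to0$. Define

$$\Lambda(b,x,x')=\big(b,\ \ x-\sigma\xi_i\cdot(x'+Mb),\ \ x'+Mb\big).$$

Direct substitution gives

$$\Gamma\Lambda(b_j,\varphi_j,0)=z_j\quad(j\in S),\qquad\Lambda^{\mathsf T}(0,1,\sigma\xi_i)=e.$$

Therefore $h(q_i,z_S)=H(\Gamma\Lambda,\varphi)$, and $\Lambda\to I$ as $\sigma\to0$.

If $H$ is identically zero, the component vanishes at every $q_i$. Otherwise, note that the monomials $\varphi^\gamma$ carry distinct powers of $\sigma$. Let $\gamma$ give the smallest power among the nonzero $H_\gamma$; this choice does not depend on $i$. For small $\sigma$, the value $h(q_i,z_S)$ has the sign of

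$$H_\gamma(\Gamma)\prod_{j\in S}(1-\nu_j\cdot\xi_i)^{\gamma_j}.$$

This sign is nonzero, and it is the same for all $i\notin S$, including $i=0$.

For each test, apply Lemma 2.1 to its first component for which $H$ is not identically zero. If there is none, the test vanishes at every $q_i$. ■

**Theorem 4.2** *Let $1\le K\le d-3$. A correct data structure whose query tests have width at most $K$ makes at least $(n-1)/K$ tests on some query, whatever its pre-processing. For a random choice among finitely many structures, with error probability at most $\delta$ on each input, the expected number of tests is at least $(1-2\delta)(n-1)/K$ on some input.*

*Proof.* Apply Lemma 4.1 to all the tests in all the query trees. Fix $i\ge1$. With probability at least $1-2\delta$, both $q_0$ and $q_i$ are answered correctly. The two answers then differ, so some test on the path of $q_0$ has a different sign at $q_i$. Each test accounts for at most $K$ values of $i$. Summing over $i$ gives the bound, and $\delta=0$ is the deterministic case. ■

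A precursor of this theorem is the linear lower bound of Kane, Lovett, Moran and Zhang [15] for learning a halfspace in $\mathbf R^3$ from label and comparison queries. That bound concerns two particular kinds of linear test.

# 5 An Algorithm with Wider Tests

We finish by showing that Theorem 4.2 fails for $K=d+2$. The tests are generalized comparisons in the sense of Kane, Lovett and Moran [14], and the search is a halving argument of the kind used by Hegedűs [12]. As in Section 4, only the query's tests are counted. Assume $n\ge d\ge2$.

**The Tests.** Fix the sites. For an index $i$, consider the affine functions

$$y_j(q)=\|q-p_j\|^2-\|q-p_i\|^2.$$

Let $B$ index a basis of their span, so that $|B|\le d+1$, and write $y_j=\sum_{b\in B}\beta_{jb}y_b$. The *tests of $(i,B)$* are the functions $y_b$ for $b\in B$, together with

$$(d+1)\,|\beta_{jb}|\,y_b-s\,|\beta_{jb'}|\,y_{b'}\qquad(0\le j<n,\quad b\ne b'\in B,\quad s=0,\dots,d+1).$$

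By Cramer's rule, the $\beta_{jb}$ are ratios of minors of the coefficient matrix of the $y_j$, with a common denominator. These minors have order at most $d+1$, and each entry of the matrix has width 1. So each test is a positive multiple of a polynomial of width at most $d+2$, taken from a finite list that does not depend on the sites.

Over all $(i,B)$ there are $n^{O(d)}$ tests. They are affine in $q$, so they realize $n^{O(d^2)}$ sign vectors.

**Lemma 5.1** *Let $p_i$ be a nearest site to $q$. There are $O(d^2)$ tests such that $p_i$ is a nearest site to every $q'$ that agrees with $q$ on them.*

*Proof.* All $y_j(q)$ are nonnegative. For $\eta>0$, choose $B$ to maximize

$$|\det B|\Big/\prod_{b\in B}(y_b(q)+\eta),$$

where determinants are taken in fixed coordinates on the span. One $B$ is optimal along a sequence $\eta\to0$. Exchanging $b$ for $j$ multiplies $|\det B|$ by $|\beta_{jb}|$, so in the limit

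$$|\beta_{jb}|\,y_b(q)\le y_j(q)\qquad\text{for all }j\text{ and all }b\in B.\tag{6}$$

Take the tests $y_b$ for $b\in B$. For each pair $b,b'$ with $y_b(q),y_{b'}(q)>0$, the remaining nontrivial tests compare $y_b/y_{b'}$ with various thresholds. Take the nearest threshold on each side, or one that is met exactly. A point $q'$ that agrees with $q$ on these $O(d^2)$ tests agrees with it on all tests of $(i,B)$.

Fix $j$. If all terms $\beta_{jb}y_b$ vanish at $q$, they vanish at $q'$, and $y_j(q')=0$. Otherwise let $b'$ maximize $|\beta_{jb'}|y_{b'}(q)$. Each of the at most $d$ ratios $|\beta_{jb}|y_b/(|\beta_{jb'}|y_{b'})$ with $b\ne b'$ lies in $[0,1]$ at $q$. It therefore changes by at most $1/(d+1)$ from $q$ to $q'$.

By (6), the quantity $y_j/(|\beta_{jb'}|y_{b'})$ is at least 1 at $q$, so it is positive at $q'$. Thus $y_j(q')\ge0$ for all $j$. ■

**Theorem 5.2** *With unrestricted pre-processing, exact nearest-neighbor queries can be answered with $O(d^4\log n)$ tests of width at most $d+2$.*

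*Proof.* Maintain the set of realizable sign vectors that are consistent with the outcomes so far. If some test has no outcome shared by more than half of them, perform it. Otherwise every test has a majority outcome, and each such outcome defines a convex set of queries.

If these convex sets have no common point, Helly's theorem gives at most $d+1$ of them with no common point. Perform those tests; at least one has a minority outcome.

If they have a common point $q^*$, perform the tests that Lemma 5.1 gives for $q^*$. Either one of them has a minority outcome, or all agree with $q^*$ and we know a nearest site.

So $O(d^2)$ tests either finish the search or halve the set, and the set can be halved only $O(d^2\log n)$ times. Only finitely many trees of this depth can be formed from our list of polynomials, and the pre-processing selects a suitable one. ■
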